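# Superlinear convergence of a safeguarded inexact Newton method for C¹ systems under a local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

An, Mo and Liu choose the forcing terms of the inexact Newton method from the ratio of actual to predicted reduction. They prove local $Q$-superlinear convergence for a continuously differentiable mapping whose Jacobian is nonsingular at the solution. We replace nonsingularity by a local error bound, with the same forcing terms and no additional smoothness. The solutions may be nonisolated and the system may be rectangular. The steps are computed by unrestarted, right-preconditioned GMRES with one extra stopping test. The preconditioner must satisfy a rank condition, which holds for almost every constant matrix, for the transposed Jacobian, and for the identity if the Jacobian has index at most one. Without the extra test, the conclusion holds when the modulus of continuity of the Jacobian is $o(2^{-\sqrt{2\log_2(1/t)}})$, and it can fail when $o$ is replaced by $O$. For unpreconditioned GMRES, no deterministic rule that fixes the forcing term before the current Jacobian is used can replace the test on the whole $C^1$ class.

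*MSC:* 65H10; 65F10

*Keywords:* Inexact Newton method; Forcing terms; GMRES method; Local error bound; Nonisolated solutions

## 1. Introduction

Many computations lead to a large system of nonlinear equations

$$F(x)=0, \tag{1}$$

with $F:R^n\to R^m$ continuously differentiable. At an iterate $x_k$, Newton's method asks for a solution of

$$F(x_k)+F'(x_k)s=0. \tag{2}$$

An approximate solution is usually much cheaper. This leads to the method of Dembo, Eisenstat and Steihaug.

**Algorithm 1.1.** Inexact Newton method [6]

1. Take $x_0\in R^n$.
2. For $k=0,1,2,\ldots$, while $F(x_k)\ne0$:
   - 2.1. Select a *forcing term* $\eta_k\in[0,1)$.
   - 2.2. Find $s_k$ with
   $$\|F(x_k)+F'(x_k)s_k\|\le\eta_k\|F(x_k)\|. \tag{3}$$
   - 2.3. Set $x_{k+1}=x_k+s_k$.

The best known forcing terms are those of Eisenstat and Walker [8]; later proposals include [3,15]. An, Mo and Liu [1] use the ratio

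$$r_k=\frac{\|F(x_k)\|-\|F(x_k+s_k)\|}{\|F(x_k)\|-\|F(x_k)+F'(x_k)s_k\|}.$$

For fixed $\eta_0\in(0,1)$ and $0<p_1<p_2<p_3<1$ with $p_1<\frac12$, they set

$$\eta_k=\begin{cases}1-2p_1,& r_{k-1}<p_1,\\ \eta_{k-1},& p_1\le r_{k-1}<p_2,\\ 0.8\eta_{k-1},& p_2\le r_{k-1}<p_3,\\ 0.5\eta_{k-1},& r_{k-1}\ge p_3,\end{cases} \tag{4}$$

except that

$$\eta_k=0.5\eta_{k-1}\quad\text{if }\ \eta_{k-2},\eta_{k-1}>0.1\ \text{ and }\ r_{k-2},r_{k-1}<p_1. \tag{5}$$

Their main result is the following.

**Theorem 1.1** (*An et al. [1, Theorem 2.1]*). *Let $m=n$, let $F$ be continuously differentiable, and let $F(x^*)=0$ with $F'(x^*)$ nonsingular. For $x_0$ close enough to $x^*$, Algorithm 1.1 with the forcing terms (4), (5) converges $Q$-superlinearly to $x^*$.*

Nonsingularity excludes every problem with nonisolated solutions, such as those arising from a continuous symmetry. The usual substitute is the *local error bound*

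$$\operatorname{dist}(x,S)\le\kappa\|F(x)\|\quad\text{for all }x\text{ near }x^*,\qquad S=F^{-1}(0). \tag{6}$$

Two difficulties appear under (6). First, (3) no longer controls the step: for $F(u,v)=(u,0)^T$, the second component of $s_k$ is arbitrary. The linear solver must therefore be specified. Second, (2) may be inconsistent: for $F(u,v)=(u,u^2)^T$, its smallest relative residual is about $|u|$, and a smaller forcing term cannot be met.

The closest earlier results are the following.

1. The Levenberg–Marquardt method converges quadratically under (6) when $F'$ is Lipschitz continuous [17]. An inexact version is analyzed in [5]. It uses regularization and products with $F'(x)^T$.
2. Zeng [19] proves quadratic convergence to semiregular nonisolated zeros of $C^2$ mappings. His iteration uses the rank of $F'(x^*)$ and a truncated singular value decomposition.
3. Rebjock and Boumal [13] prove convergence of any order below two to nonisolated minima for trust regions with truncated conjugate gradients. They assume the Polyak–Łojasiewicz condition and Lipschitz-type conditions on the Hessian. A MINRES-based method is treated in [18]. In both, the Jacobian is symmetric. The use of Krylov truncation to regularize Newton steps appears earlier in Hanke [10].
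4. GMRES [14] on singular *linear* systems is studied in [4,12], and its right-preconditioned form for rectangular systems in [11].

The nonlinear results quoted from [5,13,17,19] require more smoothness than Theorem 1.1. With a Lipschitz Jacobian, the relative inconsistency of (2) is $O(\|F(x_k)\|)$, and a tolerance can be prescribed above this level. For a $C^1$ mapping, the inconsistency may decay arbitrarily slowly. Can nonsingularity in Theorem 1.1 nevertheless be replaced by (6)?

We show that it can, if the steps are computed by GMRES with an admissible preconditioner and one extra stopping test. The test needs no knowledge of $\kappa$, of the rank, or of the modulus of continuity of $F'$, and no lower bound is imposed on the forcing terms. Almost every constant preconditioner is admissible, whatever the rank or index of $F'(x^*)$. We also show that, for unpreconditioned GMRES, choosing the forcing terms from earlier data cannot achieve this.

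Section 2 describes the safeguard and proves the convergence theorem. Section 3 examines what happens without the safeguard, and Section 4 concludes.

Norms are Euclidean, arithmetic is exact, and $N_\varepsilon(x)$ is the open ball of radius $\varepsilon$ about $x$. Termination at a solution counts as superlinear convergence.

## 2. The new safeguard

Let $M(x)\in R^{n\times m}$ be a right preconditioner that depends continuously on $x$. At a point $x$ with $F(x)\neq0$, put

$$B=F'(x)M(x),\qquad b=-F(x),\qquad K_0=\{0\},\qquad K_j=\operatorname{span}\{b,Bb,\ldots,B^{j-1}b\}.$$

GMRES, started at zero and not restarted, finds $y^{(j)}\in K_j$ minimizing $\|b-By\|$. The trial step is $s^{(j)}=M(x)y^{(j)}$. Its relative linear residual and relative linearization error are

$$\rho_j=\frac{\|F(x)+F'(x)s^{(j)}\|}{\|F(x)\|},\qquad \xi_j=\frac{\|F(x+s^{(j)})-F(x)-F'(x)s^{(j)}\|}{\|F(x)\|}.$$

We also use

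$$c_j=\frac{\max\{\|Bv\|:v\in K_j,\ \|v\|=1\}}{\min\{\|Bv\|:v\in K_j,\ \|v\|=1\}},$$

with $c_0=1$, and with $c_j=\infty$ if the denominator vanishes. This is the condition number of the $(j+1)\times j$ Hessenberg matrix formed by GMRES. If it is finite, $y^{(j)}$ is unique. *Plain GMRES* with tolerance $\eta$ returns the first $s^{(j)}$ with $\rho_j\le\eta$.

A large value of $c_{j+1}$ has two possible causes. The problem may be ill conditioned, and then GMRES should continue. Or GMRES may have reached the inconsistent part of (2), and then it should stop. We distinguish these cases by comparing $\rho_j$ with $\xi_j$.

**Algorithm 2.1.** Safeguarded GMRES

1. Take $x$, $\eta\in[0,1)$ and $\Gamma\ge1$. Set $s^{(0)}=0$.
2. For $j=0,1,2,\ldots$:
   - 2.1. If $\rho_j\le\eta$, return $s^{(j)}$.
   - 2.2. Perform one Arnoldi step and compute $c_{j+1}$.
   - 2.3. While $c_{j+1}>\Gamma$:
     - if $\rho_j\le\min\{\frac12,\Gamma\xi_j\}$, return $s^{(j)}$;
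     - otherwise replace $\Gamma$ by $2\Gamma$.
   - 2.4. Pass to the GMRES iterate $s^{(j+1)}$.

Fix any $\Gamma_0\ge1$. The *safeguarded method* is Algorithm 1.1 with Step 2.2 replaced by Algorithm 2.1, called with $x_k$, $\eta_k$ and $\Gamma=\Gamma_0$. A step returned in Step 2.3 does not satisfy (3). This is what allows the method to proceed when (3) has no solution.

**Remark 2.1.** The ingredients of the test are known. Brown and Walker [4] monitor the conditioning of the GMRES least-squares problem to detect singularity. The quantity $\xi_j$ is the one in the first forcing term of Eisenstat and Walker [8], here evaluated inside the linear solve. Ern and Vohralík [9] stop the linear solver by comparing algebraic and linearization errors. What makes the combination work is the link between $c_{j+1}$ and $\rho_j/\xi_j$ proved in Lemma 2.3.

Let $x^*\in S$ and $A=F'(x^*)$. Write $\mathcal R(A)$ and $\mathcal N(A)$ for the range and null space of $A$, and $P$ for the orthogonal projector onto $\mathcal R(A)^\perp$. We call $M$ *admissible at $x^*$* if $AM(x^*)$ is injective on $\mathcal R(A)$.

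Fix a closed ball $\Omega$ centered at $x^*$, and let

$$\omega(t)=\max\{\|F'(x)-F'(z)\|:x,z\in\Omega,\ \|x-z\|\le t\}.$$

Then $\omega$ is nondecreasing, $\omega(t)\to0$ as $t\to0$, and $\omega(Ct)\le(C+1)\omega(t)$ for $C>0$. Moreover,

$$\|F(z)-F(x)-F'(x)(z-x)\|\le\omega(\|z-x\|)\|z-x\|,\qquad x,z\in\Omega. \tag{7}$$

The convergence proof rests on four lemmas.

**Lemma 2.1.**

1. *If $m=n$, then $M=I$ is admissible exactly when $\mathcal R(A)\cap\mathcal N(A)=\{0\}$, that is, when $A$ has index at most one.*
2. *The choice $M(x)=F'(x)^T$ is always admissible.*
3. *For every $A$, almost every constant $M\in R^{n\times m}$ is admissible.*

**Proof.** Part 1 restates the definition. If $v\in\mathcal R(A)$ and $AA^Tv=0$, then $A^Tv=0$, so $v\perp\mathcal R(A)$ and $v=0$. This proves part 2.

Part 3 is trivial for $A=0$. Otherwise, let the columns of $W$ be an orthonormal basis of $\mathcal R(A)$. Admissibility means $\det(W^TAMW)\ne0$. This polynomial in $M$ is nonzero at $M=A^T$, so its zero set has measure zero. □

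The next lemma is a standard type of consequence of the error bound; compare [2].

**Lemma 2.2.** *If (6) holds, then for every $\varepsilon>0$ there is a ball about $x^*$ on which $\|PF(x)\|\le\varepsilon\|F(x)\|$.*

**Proof.** Let $z\in S$ be nearest to $x$. The segment from $z$ to $x$ lies within distance $2\|x-x^*\|$ of $x^*$. Since $PA=0$,

$$PF(x)=P\int_0^1\big[F'(z+\tau(x-z))-A\big](x-z)\,d\tau.$$

Hence $\|PF(x)\|\le\kappa\,\omega(2\|x-x^*\|)\|F(x)\|$ for $x$ near $x^*$. □

For the rest of this section, (6) holds and $M$ is admissible. If $A=0$, then $P=I$, and Lemma 2.2 shows that $F$ vanishes near $x^*$. We exclude this trivial case and put

$$B_*=AM(x^*),\qquad \mu=\min\{\|B_*v\|:v\in\mathcal R(A),\ \|v\|=1\},\qquad \chi=\frac{\|B_*\|}{\mu}\ge1,$$

$$\Gamma_*=\max\{\Gamma_0,32\chi\},\qquad \sigma=\frac{\mu}{4\Gamma_*},\qquad C_0=\frac{2\|M(x^*)\|}{\sigma},\qquad \delta(t)=C_0\,\omega(C_0t).$$

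**Lemma 2.3.** *There is a ball $U\subset\Omega$ about $x^*$ with the following property. If $x\in U$, $t=\|F(x)\|>0$ and $c_j\le\Gamma_*$, then*

1. *$\dim K_j\le\operatorname{rank}A$, $\ \|s^{(j)}\|\le C_0t$ and $\xi_j\le\delta(t)$;*
2. *either $c_{j+1}\le5\chi$ or $\rho_j\le16\chi\,\xi_j$.*

**Proof.** Let $\theta=1/(8\chi)$. By Lemma 2.2, there is a ball $V\subset\Omega$ about $x^*$ such that

$$\|PF(z)\|\le\tfrac{\theta}{4}\|F(z)\|,\qquad z\in V. \tag{8}$$

Choose $U$ so small that, for $x\in U$,

$$\|M(x)\|\le2\|M(x^*)\|,\qquad \|B-B_*\|\le\theta\sigma,$$

and the closed ball of radius $C_0\|F(x)\|$ about $x$ lies in $V$.

Since $\theta\sigma<\sigma\le\mu/4$, we have $\|B\|\le5\chi\mu/4$. If $\|Pv\|\le2\theta\|v\|$, then, because $v-Pv\in\mathcal R(A)$,

$$\begin{aligned}\|Bv\|&\ge\mu\|v-Pv\|-\chi\mu\|Pv\|-\tfrac\mu4\|v\|\\&\ge\mu\big(1-2\theta-2\theta\chi-\tfrac14\big)\|v\|\ge\tfrac\mu4\|v\|.\end{aligned} \tag{9}$$

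By (8), this applies to $v=b$. For $j\geq1$ we have $b\in K_j$, so $c_j\le\Gamma_*$ gives

$$\|Bu\|\ge\sigma\|u\|,\qquad u\in K_j. \tag{10}$$

For $j=0$, (10) is trivial.

As $\|B-B_*\|<\sigma$, the matrix $B_*$ is injective on $K_j$. Thus $\dim K_j\le\operatorname{rank}A$. The vector $By^{(j)}$ is the orthogonal projection of $b$ onto $BK_j$, so (10) gives $\|y^{(j)}\|\le t/\sigma$. Hence $\|s^{(j)}\|\le C_0t$ and $x+s^{(j)}\in V$. By (7), $\xi_j\le\delta(t)$. This proves part 1.

For part 2, suppose that $\rho_j>16\chi\xi_j$. Put

$$w=b-By^{(j)},\qquad d=F(x+s^{(j)})+w.$$

Then $\|w\|=\rho_jt$ and $\|d\|=\xi_jt\le\frac\theta2\|w\|$. We apply (8) at the trial point $x+s^{(j)}$ and obtain

$$\|Pw\|\le\|d\|+\|PF(x+s^{(j)})\|\le\|d\|+\tfrac\theta4\big(\|w\|+\|d\|\big)\le\theta\|w\|.$$

Now use the splitting $K_{j+1}=\operatorname{span}\{b\}+BK_j$, familiar from [16]. Since $b-w\in BK_j$, each $v\in K_{j+1}$ has the form $v=\alpha w+Bu$ with $u\in K_j$. The two summands are orthogonal, so each has norm at most $\|v\|$. From $PB_*=0$ and (10),

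$$\|PBu\|=\|P(B-B_*)u\|\le\theta\sigma\|u\|\le\theta\|Bu\|.$$

Therefore $\|Pv\|\le2\theta\|v\|$, and (9) holds on all of $K_{j+1}$. Together with $\|B\|\le5\chi\mu/4$, this gives $c_{j+1}\le5\chi$. □

We shrink $U$ so that also $16\chi\,\delta(\|F(x)\|)\le\frac12$ on $U$.

**Lemma 2.4.** *Let $x\in U$, $t=\|F(x)\|>0$, $\eta\in[0,1)$ and $1\le\Gamma\le\Gamma_*$. Then Algorithm 2.1 terminates after at most $\operatorname{rank}A+1$ products with $B$. It doubles $\Gamma$ only when $\Gamma<16\chi$, so $\Gamma$ never exceeds $\Gamma_*$. The returned step $s^{(j)}$ satisfies*

$$\|s^{(j)}\|\le C_0t,\qquad \rho_j\le\max\{\eta,\Gamma_*\delta(t)\},\qquad \xi_j\le\delta(t). \tag{11}$$

*If $\eta\ge\Gamma_*\delta(t)$, it is the step of plain GMRES.*

**Proof.** We show that $c_j\le\Gamma\le\Gamma_*$ and $\dim K_j=j$ whenever the index $j$ is reached. This holds for $j=0$. Assume it for $j$, and suppose that Step 2.1 does not return.

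If the body of the while loop is entered with $\Gamma\ge16\chi$, then $c_{j+1}>5\chi$. Lemma 2.3 gives

$$\rho_j\le16\chi\xi_j\le\min\{\tfrac12,\Gamma\xi_j\},$$

and the algorithm returns. So $\Gamma$ is doubled only when $\Gamma<16\chi$. In particular, the loop is finite and $\Gamma\le\Gamma_*$ throughout.

If the loop ends without a return, then $c_{j+1}\le\Gamma$. Also $\rho_j>\eta\ge0$ means that $b\notin BK_j$. Since $B$ is injective on $K_j$, we get $\dim K_{j+1}=j+1$. This completes the induction.

By part 1 of Lemma 2.3, no index above $\operatorname{rank}A$ is reached, and the first and third bounds in (11) hold. A return in Step 2.3 requires $\eta<\rho_j\le\Gamma\xi_j\le\Gamma_*\delta(t)$. This proves the second bound and the last assertion. □

We can now prove the main result.

**Theorem 2.1.** *Let $F:R^n\to R^m$ be continuously differentiable, let $F(x^*)=0$, and let the error bound (6) hold. Let $M$ be continuous and admissible at $x^*$, and let $\Gamma_0\ge1$ and $\hat\eta,p\in(0,1)$. Then there are $\varepsilon,C>0$ with the following property. For every $x_0\in N_\varepsilon(x^*)$ and all forcing terms $\eta_k\in[0,\hat\eta]$, the safeguarded method is well defined, $r_k\ge p$ for all $k$, and $\{x_k\}$ converges to a solution $\bar x$ with*

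$$\|x_k-\bar x\|\le C\|F(x_k)\|,\qquad \|x_{k+1}-\bar x\|\le C\big(\eta_k+\omega(\|x_k-\bar x\|)\big)\|x_k-\bar x\|. \tag{12}$$

*In particular:*

1. *With the forcing terms (4), (5) and $x_0$ sufficiently close to $x^*$, one has $\eta_k=2^{-k}\eta_0$, and the convergence is $Q$-superlinear.*
2. *If $F'$ is Lipschitz continuous on $\Omega$ and $\eta_k=O(\|F(x_k)\|)$, with $\eta_k=0$ allowed, the convergence is $Q$-quadratic.*

**Proof.** Let $t_k=\|F(x_k)\|$, $\Lambda=\max_\Omega\|F'\|$ and $q=1-p(1-\hat\eta)$. Choose $\varepsilon$ so that $U$ contains the closed ball about $x^*$ of radius $\varepsilon\big(1+C_0\Lambda/(1-q)\big)$, and so that

$$\Gamma_*\delta(\Lambda\varepsilon)\le\hat\eta,\qquad \delta(\Lambda\varepsilon)\le(1-p)(1-\hat\eta).$$

Note that $t_0\le\Lambda\varepsilon$.

Suppose that $x_0,\ldots,x_k\in U$ and $t_i\le q^it_0$ for $i\le k$. By Lemma 2.4, the step $s_k$ exists and its relative linear residual is at most $\hat\eta$. So the denominator of $r_k$ is at least $(1-\hat\eta)t_k$. The numerator differs from the denominator by at most $\delta(t_k)t_k$. As in the proof of Theorem 1.1 in [1], it follows that

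$$r_k\ge1-\frac{\delta(t_k)}{1-\hat\eta}\ge p.$$

Consequently $t_{k+1}\le t_k-p(1-\hat\eta)t_k=qt_k$. Furthermore,

$$\|x_{k+1}-x^*\|\le\varepsilon+C_0\sum_{i=0}^kt_i\le\varepsilon\Big(1+\frac{C_0\Lambda}{1-q}\Big),$$

so $x_{k+1}\in U$. By induction, these statements hold for all $k$.

The steps are summable and $t_k\to0$. Hence $x_k$ converges to some $\bar x\in S\cap U$, and

$$\frac{t_k}{\Lambda}\le\|x_k-\bar x\|\le\frac{C_0t_k}{1-q}.$$

By (11),

$$t_{k+1}\le\big(\eta_k+(\Gamma_*+1)\delta(t_k)\big)t_k.$$

Since $\delta(t_k)\le C_0(C_0\Lambda+1)\,\omega(\|x_k-\bar x\|)$, these estimates give (12).

The forcing terms (4), (5) never exceed $\hat\eta=\max\{\eta_0,1-2p_1\}$. Taking $p=p_3$, we get $r_k\ge p_3$ for all $k$. So (5) is never used, and (4) halves the forcing term at every step. Both particular assertions now follow from (12). □

Because no lower bound on $\eta_k$ is needed, the result also applies after an arbitrary global phase.

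**Corollary 2.1.** *Combine the safeguarded method and the forcing terms (4), (5) with any globalization that accepts the full step whenever its ratio $r_k$ is at least a fixed $\alpha\in(0,1)$. Suppose that the resulting sequence has a limit point $x^*\in S$ at which (6) holds and $M$ is admissible. Then the sequence converges to $x^*$ $Q$-superlinearly.*

**Proof.** Apply Theorem 2.1 with $\hat\eta=\max\{\eta_0,1-2p_1\}$ and $p=\max\{p_3,\alpha\}$, starting from an iterate in $N_\varepsilon(x^*)$. All later steps are accepted in full, and all later forcing terms are halved. The limit must be the limit point $x^*$. □

The backtracking method of [7] is such a globalization, provided that its decrease test uses the larger of $\eta_k$ and the relative linear residual attained.

**Remark 2.2.** The first estimate in (12), with $k=0$, implies (6). So the error bound cannot be weakened if (12) is to hold. If $A$ is nonsingular and $M=I$, all hypotheses of Theorem 2.1 hold automatically. If moreover $\Gamma_0>\|A\|\|A^{-1}\|$, the loop in Step 2.3 is never entered near $x^*$, and part 1 of the theorem reduces to Theorem 1.1 for GMRES steps.

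**Remark 2.3.** Each evaluation of $F$ in Step 2.3 either supplies $F(x_{k+1})$ or is followed by a doubling of $\Gamma$. So the safeguard costs fewer than $5+\log_2\chi$ extra evaluations per outer step. By Lemma 2.4, Theorem 2.1 also holds if $\Gamma$ is carried from one outer step to the next. The same number then bounds the extra evaluations in the entire local iteration.

## 3. Results without the safeguard

We now consider the *plain method*, that is, Algorithm 1.1 with plain GMRES. For the forcing terms (4), (5), the critical modulus of continuity turns out to be

$$\omega_*(t)=2^{-\sqrt{2\log_2(1/t)}},\qquad 0<t\le\tfrac12 .$$

On this interval $\omega_*(t)$ is increasing and $\omega_*(t)/t$ is decreasing. Also $t^\gamma=o(\omega_*(t))$ for every $\gamma>0$.

### 3.1. The plain algorithm

**Theorem 3.1.** *In addition to the hypotheses of Theorem 2.1, let $\omega(t)=o(\omega_*(t))$ as $t\to0$. For $x_0$ sufficiently close to $x^*$, the plain method with the forcing terms (4), (5) converges $Q$-superlinearly to a solution, and*

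$$\|F(x_k)\|\le2^{-k(k-1)/2}\|F(x_0)\|. \tag{13}$$

**Proof.** We run the safeguarded method and show that all its steps are plain. We have $\delta(t)=o(\omega_*(t))$. Take $x_0$ so close to $x^*$ that part 1 of Theorem 2.1 applies, that $t_0\le\frac12$, and that

$$\Gamma_*\delta(t)\le2^{-1/2}(1-\eta_0)\eta_0\,\omega_*(t),\qquad 0<t\le t_0 .$$

Inequality (13) is trivial for $k=0$. If it holds for $k$, then

$$2\log_2(1/t_k)\ge k(k-1)+2\ge(k-\tfrac12)^2.$$

Hence $\omega_*(t_k)\le2^{1/2-k}$, and so $\Gamma_*\delta(t_k)\le(1-\eta_0)\eta_k$. By Lemma 2.4, $s_k$ is the plain GMRES step, and

$$t_{k+1}\le(\eta_k+\delta(t_k))t_k\le(2-\eta_0)\eta_0\,2^{-k}t_k\le2^{-k}t_k.$$

This gives (13) for $k+1$. □

### 3.2. Test problems and results

The following two problems are analyzed exactly. In both, $x^*=0$, $M=I$ and $F'(0)$ is an orthogonal projector, so $M$ is admissible. We say that the plain method *breaks down* if it reaches an iterate at which no step satisfies (3).

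**Problem 3.1** (*Critical modulus*). For $k\ge4$, let

$$a_k=(k+1)2^{-k},\qquad \tau_k=k!\,2^{-k(k-1)/2},\qquad w_k=a_k\Big(1,\sqrt{\tfrac{1+a_k}{1-a_k}}\Big)^T.$$

Then $a_k<\frac13$, $\tau_k\le\frac38$, $\tau_{k+1}=a_k\tau_k$ and $\|w_k\|\le2a_k$. Let $\psi$ be a smooth function supported in $[-\frac12,\frac12]$, with $|\psi|\le\frac12$, $\psi(0)=0$ and $\psi'(0)=1$. Define $F:R^2\to R^2$ by

$$F(u,v)=(u,0)^T+\sum_{k\ge4}\tau_k\,\psi\Big(\frac u{\tau_k}-1\Big)w_k .$$

**Theorem 3.2.** *The mapping of Problem 3.1 is continuously differentiable and satisfies (6). It has $F'(0)=\operatorname{diag}(1,0)$ and $\omega(t)=O(\omega_*(t))$. For every choice of the parameters in (4), (5), the plain method breaks down from each of the starting points $(\tau_i,0)$, $i\ge4$, which tend to $0$.*

**Proof.** The series and its termwise derivative converge uniformly. So $F$ is $C^1$, and $F'(0)=\operatorname{diag}(1,0)$. The $k$th term vanishes unless $u\in[\tau_k/2,3\tau_k/2]$, and these intervals are disjoint. On the $k$th interval, the first component of that term is at most $a_k\tau_k/2\le u/3$ in absolute value. Thus $S=\{u=0\}$ and $\|F(u,v)\|\ge\frac23|u|$, which gives (6).

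From $k!\ge(k/e)^k$ we get

$$2\log_2(1/\tau_k)\le k^2-2k\log_2(k/e)\le\big(k-\log_2(k/e)\big)^2.$$

Hence $\omega_*(\tau_k)\ge2^{-k}k/e$, and $a_k\le2e\,\omega_*(\tau_k)$. Between two points at distance at most $h\le\frac12$, the derivative of the $k$th term changes by at most

$$C_\psi a_k\min\{1,h/\tau_k\}\le2eC_\psi\,\omega_*(h),$$

where $C_\psi$ depends only on $\psi$. Here we used the monotonicity of $\omega_*(t)$ if $\tau_k\le h$, and that of $\omega_*(t)/t$ otherwise. At most two terms contribute, so $\omega(h)=O(\omega_*(h))$.

At $x=(\tau_k,0)$ we have $F(x)=(\tau_k,0)^T$ and $F'(x)=[\,g\ \ 0\,]$, where

$$g=(1,0)^T+w_k,\qquad \|g\|^2=\frac{1+a_k}{1-a_k}.$$

The distance from $F(x)$ to $\operatorname{span}\{g\}$ equals $a_k\tau_k$. So (3) has no solution if the forcing term is below $a_k$.

Otherwise the first GMRES iterate, $s=(-(1-a_k)\tau_k,0)^T$, attains this distance and is returned. It leads to $(\tau_{k+1},0)$. The linear and nonlinear residuals both have norm $a_k\tau_k$, so the ratio equals $1$ and the forcing term is halved.

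Therefore, after $k$ steps from $(\tau_i,0)$, the iterate is $(\tau_{i+k},0)$ and $\eta_k=2^{-k}\eta_0$. But

$$\frac{a_{i+k}}{\eta_k}=\frac{(i+k+1)2^{-i}}{\eta_0}$$

exceeds $1$ for large $k$, and the method breaks down. □

Thus $o$ cannot be replaced by $O$ in Theorem 3.1. One might still hope to cover all $C^1$ mappings with better forcing terms. Call a *forcing rule* any deterministic prescription of $\eta_k\in[0,1)$ from $k$ and the data

$$x_0,\ldots,x_k,\qquad F(x_0),\ldots,F(x_k),\qquad F'(x_0),\ldots,F'(x_{k-1}).$$

This includes (4), (5), the choices of [8], and every function of $k$ and $\|F(x_k)\|$.

**Problem 3.2** (*Slowly rotating system*). Identify $R^3$ with $\mathbb C\times R$, and let

$$G(u,v)=\big((1+\mathrm iv)u,\ 0\big).$$

The starting points are $x^{(\ell)}=(v_\ell,v_\ell)$, where $v_\ell=2^{-\ell}$ and $\ell\ge1$.

**Theorem 3.3.** *For every forcing rule there is a continuously differentiable $F:R^3\to R^3$, with $F(0)=0$, $F'(0)=\operatorname{diag}(1,1,0)$ and the error bound (6), such that from every $x^{(\ell)}$ the unpreconditioned plain method either converges only linearly or breaks down.*

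**Proof.** Let $\lambda_\ell=v_\ell/\sqrt{1+v_\ell^2}$. First run the method on $G$ from $x^{(\ell)}$.

At a point $(u,v_\ell)$ with $u\ne0$, the residual lies in $\mathbb C\times\{0\}$, on which $G'$ acts as multiplication by $1+\mathrm iv_\ell$. So the first GMRES iterate has relative residual

$$\min_{\alpha\in R}|1-\alpha(1+\mathrm iv_\ell)|=\lambda_\ell .$$

If $\eta_k\ge\lambda_\ell$, this iterate is returned. Since $G$ is linear in $u$, the next point is $(u',v_\ell)$ with $|u'|=\lambda_\ell|u|$.

*Case 1: $\eta_k\ge\lambda_\ell$ for all $k$.* The iterates converge to $(0,v_\ell)$ with the constant error ratio $\lambda_\ell>0$. Put $g_\ell=0$.

*Case 2: there is a first $k$ with $\eta_k<\lambda_\ell$.* Let $z=x_k$ and $d=G(z)/\|G(z)\|$. Take a closed ball about $z$, of radius $h<1$, that excludes $x_0,\ldots,x_{k-1}$ and lies in

$$D_\ell=\{(u,v):u\ne0,\ |v-v_\ell|<v_\ell/4\}.$$

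Let $\varphi$ be a fixed smooth function supported in the open unit ball and equal to $1$ near $0$. Put

$$g_\ell(x)=v_\ell\,\varphi\Big(\frac{x-z}{h}\Big)\,\langle d,G(x)-G(z)\rangle .$$

On the support of $g_\ell$ we have $\|x\|\le2$, and so $\|G(x)-G(z)\|=O(h)$ uniformly in $\ell$. Hence $|g_\ell|+\|\nabla g_\ell\|\le C_1v_\ell$, with $C_1$ independent of $\ell$ and $h$.

Let $e_3=(0,1)\in\mathbb C\times R$, and define

$$F=G+\Big(\sum_{\ell\ge1}g_\ell\Big)e_3 .$$

The series converges in $C^1$, and each term vanishes near $0$. So $F$ is $C^1$ and $F'(0)=\operatorname{diag}(1,1,0)$. Moreover, $F$ vanishes on $\{u=0\}$ and $\|F(u,v)\|\ge|u|$, which gives (6).

The sets $D_\ell$ are disjoint, and $D_{\ell'}$ does not meet the plane $v=v_\ell$ for $\ell'\ne\ell$. In Case 1, the run on $F$ therefore coincides with the run on $G$, and it converges only linearly.

In Case 2, the two runs supply the rule with the same data up to the choice of $\eta_k$, because $F(z)=G(z)$. So the run on $F$ also reaches $z$ with $\eta_k<\lambda_\ell$. For every $s$, the vector

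$$F'(z)s=G'(z)s+v_\ell\langle d,G'(z)s\rangle e_3$$

is orthogonal to $\nu=v_\ell d-e_3$. It follows that

$$\|F(z)+F'(z)s\|\ge\frac{|\langle F(z),\nu\rangle|}{\|\nu\|}=\lambda_\ell\|F(z)\|>\eta_k\|F(z)\|,$$

and the method breaks down. □

Theorem 2.1 applies to the mappings of Theorems 3.2 and 3.3. On each of them, the safeguarded method with the forcing terms (4), (5) converges $Q$-superlinearly from a full neighborhood of the origin.

## 4. Conclusion

With safeguarded GMRES and an admissible preconditioner, the theorem of An, Mo and Liu extends from nonsingular solutions to all solutions satisfying a local error bound. The forcing terms and the $C^1$ hypothesis are unchanged. The reason is that, near such a solution, the GMRES least-squares problem can become ill conditioned only after the linear residual has fallen to the level of the linearization error.

Without the safeguard, these forcing terms succeed when the modulus of continuity of the Jacobian is $o(\omega_*)$, and they can fail when it is $O(\omega_*)$. No forcing rule in the sense of Section 3 makes the unpreconditioned plain method locally superlinear on the whole $C^1$ class.

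Restarts, finite-difference products and rounding errors are not analyzed here, and no numerical experiments are reported.

## References

[1] H.-B. An, Z.-Y. Mo, X.-P. Liu, A choice of forcing terms in inexact Newton method, J. Comput. Appl. Math. 200 (2007) 47–60.

[2] R. Behling, A. Iusem, The effect of calmness on the solution set of systems of nonlinear equations, Math. Program. 137 (2013) 155–165.

[3] L. Botti, A choice of forcing terms in inexact Newton iterations with application to pseudo-transient continuation for incompressible fluid flow computations, Appl. Math. Comput. 266 (2015) 713–737.

[4] P.N. Brown, H.F. Walker, GMRES on (nearly) singular systems, SIAM J. Matrix Anal. Appl. 18 (1997) 37–51.

[5] H. Dan, N. Yamashita, M. Fukushima, Convergence properties of the inexact Levenberg–Marquardt method under local error bound conditions, Optim. Methods Softw. 17 (2002) 605–626.

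[6] R.S. Dembo, S.C. Eisenstat, T. Steihaug, Inexact Newton methods, SIAM J. Numer. Anal. 19 (1982) 400–408.

[7] S.C. Eisenstat, H.F. Walker, Globally convergent inexact Newton methods, SIAM J. Optim. 4 (1994) 393–422.

[8] S.C. Eisenstat, H.F. Walker, Choosing the forcing terms in an inexact Newton method, SIAM J. Sci. Comput. 17 (1996) 16–32.

[9] A. Ern, M. Vohralík, Adaptive inexact Newton methods with a posteriori stopping criteria for nonlinear diffusion PDEs, SIAM J. Sci. Comput. 35 (2013) A1761–A1791.

[10] M. Hanke, Regularizing properties of a truncated Newton-CG algorithm for nonlinear inverse problems, Numer. Funct. Anal. Optim. 18 (1997) 971–993.

[11] K. Hayami, J.-F. Yin, T. Ito, GMRES methods for least squares problems, SIAM J. Matrix Anal. Appl. 31 (2010) 2400–2430.

[12] K. Morikuni, M. Rozložník, On GMRES for singular EP and GP systems, arXiv:1705.03153.

[13] Q. Rebjock, N. Boumal, Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices, arXiv:2311.07404.

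[14] Y. Saad, M.H. Schultz, GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems, SIAM J. Sci. Statist. Comput. 7 (1986) 856–869.

[15] S. Sheth, A. Moncorgé, Inexact Newton method for general purpose reservoir simulation, arXiv:1912.06568.

[16] H.F. Walker, L. Zhou, A simpler GMRES, Numer. Linear Algebra Appl. 1 (1994) 571–581.

[17] N. Yamashita, M. Fukushima, On the rate of convergence of the Levenberg–Marquardt method, Computing Suppl. 15 (2001) 239–249.

[18] H. Zeng, Y. Liu, W. Ouyang, A. Milzarek, A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection, arXiv:2601.01575.

[19] Z. Zeng, A Newton's iteration converges quadratically to nonisolated solutions too, arXiv:2101.09180.
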